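# Hyperparameter Inference from Logarithmically Many Posterior Draws Under a Quadratic Envelope Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the prior on a parameter $\theta$ belongs to a family $\{\nu_h\}$ indexed by $h\in\mathbb R^k$, and that for each fixed $h$ we can simulate from the posterior of $\theta$. Fully-Bayes inference also requires the posterior of $h$, and empirical Bayes inference requires the global maximizer $h_*$ of the marginal likelihood $m$. We ask how many fixed-$h$ draws these tasks need. We assume that the observed information about $h$ in $\theta$ is at most $D$ (typically of the order of $\dim\theta$), that $h_*$ lies well inside a compact convex set, and that $\log m(h)$ lies below $\log m(h_*)+b-D|h-h_*|^2/K$. The likelihood is otherwise arbitrary, so $m$ may have many local modes and the usual Gibbs sampler may need time exponential in $D$. We construct a Markov chain that leaves the posterior of $h$ exactly invariant and, for fixed $k$, $K$ and $b$, mixes from every starting point after $O(\log D)$ draws. For $k\ge3$ the coefficient of $\log D$ is at most $(CK)^{k/2}$. Conversely, for normal priors and large $K$ and $D$, every procedure that sees the likelihood only through such draws needs $(cK)^{k/2}\log D$ of them in the worst case. Rao-Blackwellizing the chain gives a global near-maximizer of $m$ after a number of iterations that does not depend on $D$. For data generated by the model, the envelope condition holds with high probability whenever there are tests with errors of order $\exp(-cD|h-h_0|^2)$. We apply this to spike-and-slab regression with general nondegenerate designs of bounded norm.

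*Key words and phrases:* data augmentation, empirical Bayes, marginal likelihood, Markov chain Monte Carlo, mixing time, multimodality, uniform ergodicity.

## 1 Introduction

Let $Y$ have density $p_\theta$, and suppose that the prior on $\theta$ is known only to belong to a family $\{\nu_h,\ h\in\mathcal H\}$, where $\mathcal H\subset\mathbb R^k$. Having observed $Y=y$, write
$$\ell_y(\theta)=p_\theta(y),\qquad m(h)=\int\ell_y(\theta)\nu_h(\theta)\,d\theta,\qquad \nu_{h,y}=\ell_y\nu_h/m(h).$$
An empirical Bayes analysis uses $h_*=\arg\max_h m(h)$, and a fully-Bayes analysis averages over $h$. In many models a sampler for $\nu_{h,y}$ is already at hand, while $m$ is out of reach. The extra work caused by not knowing $h$ is then naturally measured by the number of calls to that sampler.

Doss and Linero (2024) tie the two analyses together. They put a prior on $h$, run a Markov chain on $(h,\theta)$, and recover $m$ from the output by Rao-Blackwellization. Their goal is a method that scales with the dimensions of both $\theta$ and $h$. Their theorems concern a fixed model and assume geometric ergodicity, so they leave open whether a chain with good scaling exists.

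The difficulty is the following. Suppose that $\theta$ carries information of order $D$ about $h$, as happens when it has $D$ independent components under the prior. The Gibbs sampler moves $h$ with noise of order $D^{-1/2}$, whereas the valleys of $\log m$ can have depth of order $D$. Like the EM algorithm, it can therefore be trapped at a local mode. The standard global remedies, serial tempering and umbrella sampling, connect posteriors that overlap, and in general this takes a grid of order $D^{k/2}$ points. Ascolani and Zanella (2024) prove dimension-free mixing of the Gibbs sampler for models with conditionally independent groups, but from a warm start, which presupposes that the dominant mode has been found.

The purpose of this paper is to show that the global problem can be solved with $O(\log D)$ draws, and that this order is the best possible. We require an upper bound $D$ on the observed information in $\theta$, an interior maximizer, and the envelope condition
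$$D|h-h_*|^2\le K\{b+\Delta(h)\}\quad\text{for all }h\in\mathcal H,\qquad\text{where }\Delta(h)=\log\frac{m(h_*)}{m(h)}. \tag{1.1}$$
Condition (1.1) allows many local modes and deep valleys. It says only that distant hyperparameter values fit the data appreciably worse than $h_*$ does. We assume no factorization, smoothness or log-concavity of the likelihood.

The idea is that climbing to a better mode is much cheaper than comparing two modes accurately. At distance $r$ from $h_*$, the gain available in $\log m$ is at least of order $Dr^2/K$. We show that an annealing path of $n$ steps across this distance loses only of order $Dr^2/n$, whatever phase transitions the posterior undergoes on the way. Hence $n$ of order $K$ suffices at every scale, even though consecutive posteriors on the path may be nearly mutually singular. There are about $\log D$ scales. To search all directions at once and keep the posterior invariant, we arrange the paths in a tree and resample its root. The unknown normalizing constants cancel in this step.

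The resulting chain is uniformly ergodic. For $k\ge3$ its cost is $(CK)^{k/2}\log D$ plus a term free of $D$. For normal priors and large $K$ and $D$, we prove a lower bound of $(cK)^{k/2}\log D$ for all procedures based on fixed-$h$ draws. Within this class of problems and procedures, then, the cost is logarithmic in the dimension of $\theta$ and unavoidably exponential in the dimension of $h$.

Section 2 presents the sampler, its mixing time, the consequences for empirical Bayes inference and sensitivity analysis, and the lower bound. It ends with a discussion of earlier work. Section 3 derives (1.1) for data generated by the model and treats a variable selection problem. The proofs are in the Appendix.

## 2 Sampling the Hyperparameter and Maximizing the Marginal Likelihood

We begin with the basic update and then assemble such updates into a multiscale chain. The remaining parts of the section deal with estimation, optimality, and other methods. Throughout, the $\nu_h$ are positive densities with respect to a common measure, and $0<m(h)<\infty$. We write $B(h,r)$ for the closed Euclidean ball and $\|\cdot\|$ for total variation distance. A *draw* is an independent sample from $\nu_{h,y}$ at a value of $h$ that we choose.

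### 2.1 The Tree Update

Consider a finite tree whose vertices are labelled by points of $\mathcal H$. We identify vertices with their labels, although two vertices may have the same label. Let $V$ be a set of vertices, called the candidates, and suppose that the current state is $v\in V$. The *tree update* has three steps.

1. Orient every edge $e$ away from $v$, and write $e^-$ and $e^+$ for its tail and head. Independently for each edge, draw $\theta_e\sim\nu_{e^-,y}$.
2. For $v'\in V$, compute
$$W(v,v')=\prod_{e\text{ on the path from }v\text{ to }v'}\frac{\nu_{e^+}(\theta_e)}{\nu_{e^-}(\theta_e)},\qquad W(v,v)=1. \tag{2.1}$$
3. Move to $v'\in V$ with probability proportional to $W(v,v')$.

Each edge costs one draw and one ratio of prior densities.

**Theorem 1** *For every tree, $E\,W(v,v')=m(v')/m(v)$, and the tree update is reversible with respect to the distribution on $V$ proportional to $m$.*

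The update is a data augmentation step in which the missing data are the variables $\theta_e$. Unlike serial tempering, it needs no preliminary estimates of $m$.

### 2.2 A Multiscale Chain and Its Mixing Time

We use the following conditions, which are discussed after Theorem 2. They involve a margin $\gamma\in(0,1/4]$. Unless we say otherwise, $C$ and $c$ denote positive constants that depend only on $\gamma$.

- **C1** The set $\mathcal H$ is compact and convex, with diameter at most 1.
- **C2** For some $D\ge k/\gamma^2$ and every $\theta$, the function $h\mapsto\log\nu_h(\theta)+D|h|^2/2$ is convex on $\mathcal H$.
- **C3** The function $m$ has a maximizer $h_*$ over $\mathcal H$ with $B(h_*,2\gamma)\subset\mathcal H$, and (1.1) holds with constants $K,b\ge1$.

The prior on $h$ is uniform on the convex set $\mathcal H_0=\{h:B(h,\gamma)\subset\mathcal H\}$. The posterior of $h$, denoted $\pi_y$, has density proportional to $m$ on $\mathcal H_0$.

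To describe the chain we multiply $h$ by $L=D^{1/2}$. In these *standard units*, $\mathcal H$ has diameter at most $L$, the margin is $\gamma L\ge k^{1/2}$, and $D$ is replaced by 1 in the convexity condition and in (1.1).

**The trees.** Fix $\rho>0$ and $M\ge1$, and put
$$R=(2K)^{1/2}\rho,\qquad J=\lceil\log_2(4R/\rho)\rceil,\qquad S=\sum_{j=1}^J2^{j(1-k/2)},\qquad n_j=\lceil MS\,2^{j(1+k/2)}\rceil .$$
Then $n_j\ge4^jM$ and $\sum_j4^j/n_j\le1/M$.

Let $V\subset\mathcal H_0$ be a finite set contained in a ball of radius $2R$, and set $V_0=V$. For $j=1,\dots,J$, let $V_j$ be a maximal subset of $V_{j-1}$ whose points are more than $2^j\rho$ apart. Join each point of $V_{j-1}\setminus V_j$ to a nearest point of $V_j$ by a segment, said to be of level $j$, and divide that segment into $n_j$ equal edges. Since $V_J$ is a single point, the result is a tree. All choices are made in lexicographic order, so the tree depends only on the set $V$.

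**The stages.** Fix a maximal set of points of $\mathbb R^k$, called centers, that are more than 1 apart. By a comparison of volumes, at most $9^k$ centers lie within distance 4 of a given center, itself included. We may therefore color the centers with $9^k$ colors so that centers of the same color are more than 4 apart.

A *stage* with parameters $(\rho,a,M)$ uses the partition of $\mathbb R^k$ into grid cubes of side $a$. It performs the following *block update* once for each color, in a fixed order.

1. Find the center $x$ of this color for which the current state $h$ lies in $B(Rx,2R)$. There is at most one. If there is none, stay at $h$.
2. Generate an independent uniform point in each grid cube that meets this ball, except the cube containing $h$. Let $V$ consist of $h$ and those generated points that lie in $B(Rx,2R)\cap\mathcal H_0$.
3. Build the tree on $V$ and apply the tree update.

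**The sweep.** Fix an accuracy $\epsilon\in(0,1/2]$ and a constant $M_0$. Put
$$\Lambda=b+k\log(2K)+\log(1/\epsilon),\qquad\rho_0=(M_0\Lambda)^{1/2},$$
and let $i_0$ be the least nonnegative integer with $2^{i_0}\rho_0\ge2L$. One *sweep* consists of the following two parts.

- *Descent.* For $\rho=2^{i_0}\rho_0,\dots,4\rho_0,2\rho_0$ in turn, run a stage with $a=\gamma\rho/(4k^{1/2})$ and $M=M_0$.
- *Final stages.* Run $r=\lceil700\log(2/\epsilon)\rceil$ stages with $\rho=\rho_0$, $a=1/8$ and $M=M_0\rho_0^2$.

Let $P$ be the transition function of a sweep, and define
$$\Psi_1(K)=K,\qquad\Psi_2(K)=K\log^2(2K),\qquad\Psi_k(K)=K^{k/2}\quad(k\ge3).$$

**Theorem 2** *There is a choice of $M_0$, depending only on $\gamma$, for which the following holds under C1–C3.*

1. *The posterior $\pi_y$ is invariant for $P$, and $\|P(h,\cdot)-P(h',\cdot)\|\le\epsilon$ for all $h,h'\in\mathcal H_0$. Consequently*
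$$\sup_{h\in\mathcal H_0}\|P^n(h,\cdot)-\pi_y\|\le\epsilon^n,\qquad n=1,2,\dots$$
2. *The number of draws in a sweep is at most*
$$N=C^k\,\Psi_k(K)\,\big\{\log D+(\Lambda/k)^{2+k/2}\big\}. \tag{2.2}$$

**Conditions C1–C3.** The bound on the diameter in C1 is a normalization. Condition C2 involves only the priors. For a natural exponential family, $\log\nu_h(\theta)=h^\top T(\theta)-A(h)$, it says that $\nabla^2A\preceq DI$. Thus $D$ is proportional to $\dim\theta$ when the components of $\theta$ are iid. The condition also covers priors outside exponential families, such as logistic and Student location families.

In C3, the constant $K$ is a global measure of missing information. If $k=1$ and both $\log\nu_h(\theta)$ and $\log m$ are quadratic in $h$, with curvatures $D$ and $D_{\rm obs}$, we may take $K=2D/D_{\rm obs}$. The EM algorithm then contracts by the factor $1-2/K$. For large $K$ it needs of order $K\log(D/K)$ iterations to come within a posterior standard deviation of $h_*$ from a distant start. So for one hyperparameter and large $D$, the cost (2.2) has the same order as that of EM in this unimodal case. At the other extreme, (1.1) holds for every likelihood with $K=D$ and $b=1$.

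**Remark 1** Invariance of $\pi_y$ does not depend on the values of $K$ and $b$ supplied to the sampler. If they are unknown, one may run sweeps with $K=b=2,4,8,\dots$. The law of the state is within $\epsilon$ of $\pi_y$ from the first sweep for which the guess is large enough.

**Remark 2** Exact draws can be replaced by steps of Markov transition functions $\Phi_h$ that are reversible for $\nu_{h,y}$. The state is then a pair $(v,\theta_v)$. Working outward from the root, generate $\theta_e\sim\Phi_{e^-}(\theta_{e^-},\cdot)$ and $\theta_{e^+}\sim\Phi_{e^+}(\theta_e,\cdot)$. Choose $v'$ by (2.1) and move to $(v',\theta_{v'})$. End each sweep with one further step of $\Phi_h$.

The joint posterior remains exactly invariant, as shown in Section A.1. Suppose that $\|\Phi_h(\theta,\cdot)-\nu_{h,y}\|\le\eta$ for all $h$ and $\theta$. Coupling the at most $2N+1$ steps with exact draws shows that Part 1 of Theorem 2 holds for this chain, with $\epsilon+(4N+2)\eta$ in place of $\epsilon$.

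### 2.3 Estimation of the Argmax and of a Family of Posterior Expectations

Run the chain with $\epsilon=1/2$ from any point of $\mathcal H_0$. Let $h_i$ be the state after $i$ sweeps, and draw $\theta_i\sim\nu_{h_i,y}$. The conditional density of $h$ given $\theta$ is
$$\psi_h(\theta)=\nu_h(\theta)\Big/\int_{\mathcal H_0}\nu_u(\theta)\,du .$$
For a function $g$, let $I(h)=\int g\,\nu_{h,y}\,d\theta$. The estimators of $\pi_y(h)$ and $I(h)$ proposed by Doss and Linero are
$$\hat\pi_n(h)=\frac1n\sum_{i=1}^n\psi_h(\theta_i),\qquad\hat I_n(h)=\frac{\sum_{i=1}^ng(\theta_i)\psi_h(\theta_i)}{\sum_{i=1}^n\psi_h(\theta_i)} .$$
Let $\mathcal H_1=\{h:B(h,2\gamma)\subset\mathcal H\}$, which contains $h_*$, and let $K_1=K(1+b/k)$.

**Theorem 3** *Assume C1–C3 and $|g|\le1$. Let $\eta,\delta\in(0,1)$, and suppose that*
$$n\ge(CK_1)^k\,\eta^{-2}\log\{2K_1/(\eta\delta)\}.$$
*Then, with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H_1$,*
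$$|\hat\pi_n(h)-\pi_y(h)|\le\eta\,\pi_y(h_*)\qquad\text{and}\qquad|\hat I_n(h)-I(h)|\le2\eta\,\frac{m(h_*)}{m(h)} .$$
*On this event, every maximizer $\hat h$ of $\hat\pi_n$ over $\mathcal H_1$ satisfies $m(\hat h)\ge(1-2\eta)\,m(h_*)$.*

The required chain length depends neither on $D$ nor on the starting point. The bound for $\hat I_n$ is informative on the set of hyperparameter values that the data do not reject, that is, where $m(h)/m(h_*)$ is not small.

### 2.4 A Lower Bound

By a *procedure with $n$ draws* we mean any randomized rule that adaptively requests at most $n$ draws and then outputs a point $\hat h\in\mathcal H$. It knows the priors and the constants in C1–C3, and it may do unlimited computation. It has no other access to the likelihood. This class contains our chain. It also contains the two-block Gibbs sampler, Monte Carlo EM, serial tempering and umbrella sampling, when these are run with exact draws.

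**Theorem 4** *Let $\mathcal H=B(0,1/2)$, $\gamma=1/8$ and $\nu_h=\mathcal N_k(h,I/D)$. Let $b=1$, $K\ge3200$ and $D\ge(kK)^4$.*

1. *Suppose that, for every likelihood satisfying C3, a procedure with $n$ draws achieves one of the following: the law of $\hat h$ is within $1/4$ of $\pi_y$, or $m(\hat h)\ge m(h_*)/2$ with probability at least $2/3$. Then*
$$n\ge\frac1{72}\Big(\frac K{3200}\Big)^{k/2}\log D .$$
2. *For fixed $k$ and $K$ and all large $D$, there is a likelihood satisfying C3 for which the two-block Gibbs sampler on $(h,\theta)$, from its worst start, needs at least $e^{cD/K}$ steps to come within $1/4$ of $\pi_y$.*

Here $\theta$ can be regarded as the mean of $D$ independent $\mathcal N_k(h,I)$ effects. The theorem shows that the order $\log D$ in (2.2) is optimal for every $k$. For $k\ge3$, the coefficient $(CK)^{k/2}$ is optimal apart from the value of $C$. For $k=2$ the upper and lower coefficients differ by a factor of order $\log^2K$, and for $k=1$ by a factor of order $K^{1/2}$. We have not closed these two gaps.

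### 2.5 Relation to Other Methods

**Gibbs sampling.** Ascolani and Zanella (2024) consider conditionally independent groups, exponential family priors, and data generated by the model. They use a Bernstein-von Mises theorem to show that the mixing time from a warm start stays bounded as the number of groups grows. Theorem 2 holds for fixed data, without factorization or asymptotic normality, and from every start. Part 2 of Theorem 4 shows that the Gibbs sampler has no such guarantee under C1–C3.

**Methods based on overlap.** Serial tempering (Geyer and Thompson, 1995) was developed for empirical Bayes inference by Doss and Park (2018). Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) use umbrella sampling to obtain a uniformly consistent estimate of $m$ that can cope with multimodality. These results are asymptotic in the simulation effort, for a fixed model. In a sampling framework like ours, Kolmogorov (2018) shows that estimating a ratio of normalizing constants to fixed relative accuracy can require a number of draws proportional to the logarithm of that ratio, which here can be of order $D$. Our chain avoids this cost because it never needs such accuracy between distant points.

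**Sources of the construction.** Along a single path, (2.1) is the annealed importance weight of Jarzynski (1997) and Neal (2001), and its behavior under reversal is due to Crooks (1998). Such weights have been used in exact Metropolis updates by Neal (2005), Murray, Ghahramani and MacKay (2006), and Karagiannis and Andrieu (2013). Grosse, Ghahramani and Adams (2015) use forward and reverse weights as stochastic bounds on a log marginal likelihood. Resampling the root of a tree of proposals appears in Luo and Tjelmeland (2019), for targets whose density can be evaluated. Multiscale search under matching upper and lower envelopes is familiar in global optimization with exact function values (Munos, 2011). To our knowledge, the cancellation of unknown marginal likelihoods on a tree, the logarithmic mixing bound, and the matching lower bound are new.

## 3 Illustrations

Condition C3 concerns a function that we cannot compute. We first show that, for data generated by the model, it follows from the existence of good tests. The sampler does not need to know the tests. We then apply this result to a regression model whose likelihood does not factorize.

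### 3.1 Data Generated by the Model

Write $m_h(y)=\int p_\theta(y)\nu_h(\theta)\,d\theta$, and let $\mathcal H^+$ be the set of points within distance $\gamma$ of $\mathcal H$.

**Theorem 5** *Assume C1, and assume that C2 holds on $\mathcal H^+$. Let $Y\sim m_{h_0}$, where $B(h_0,3\gamma)\subset\mathcal H$. Suppose that for some $A,K_0\ge1$,*
$$\int\{m_h(y)m_{h_0}(y)\}^{1/2}dy\le A\exp\{-D|h-h_0|^2/K_0\}\qquad\text{for all }h\in\mathcal H^+. \tag{3.1}$$
*Let $\delta\in(0,1)$ and $b_0=2\log(A/\delta)+k\log(40K_0)$, and suppose that $D\ge2K_0b_0/\gamma^2$. Then, with probability at least $1-\delta$, C3 holds with $K=4K_0$ and $b=2b_0$, and*
$$|h_*-h_0|^2\le2K_0b_0/D .$$

If some test of $h_0$ against $h$ has both error probabilities at most $\alpha$, then the integral in (3.1) is at most $2\alpha^{1/2}$. This follows by applying the Cauchy-Schwarz inequality on the acceptance and rejection regions. Thus tests with errors of order $\exp(-cD|h-h_0|^2)$ imply two things. The empirical Bayes estimate is $D^{1/2}$-consistent, and the posterior of $h$ can be sampled with $O(\log D)$ draws.

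For example, suppose that the data consist of $d$ iid groups and that C2 holds on $\mathcal H^+$ with $D$ proportional to $d$. The integral in (3.1) is then the $d$th power of the integral for one group. So (3.1) holds, with $K_0$ free of $d$, if the one-group model is identifiable and Hellinger continuous on $\mathcal H^+$ and is differentiable in quadratic mean at $h_0$ with nonsingular information.

### 3.2 Variable Selection with Group-Specific Inclusion Probabilities

Doss and Linero consider a regression in which each group of coefficients has its own inclusion probability. We take a version with independent normal slabs. Let
$$Y=X\beta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I),$$
where the $p$ columns of $X=[X_1,\dots,X_k]$ form $k$ groups. The coefficients are independent. A coefficient in group $j$ is $\mathcal N(0,\tau^2)$ with probability $w_j$, and is zero otherwise. Let $h_j=\log\{w_j/(1-w_j)\}$. We fix $k$, $\tau>0$, and a compact convex set of values of $h$ that has the true value $h_0$ in its interior.

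**Corollary 1** *Suppose that $\|X\|_{\rm op}\le a_0$ and that the $k\times k$ matrix with entries $\Gamma_{jl}=\|X_j^\top X_l\|_F^2/p$ has smallest eigenvalue at least $1/a_0$, where $a_0$ is fixed. Then for each $\delta>0$ and all large $p$, the following hold with probability at least $1-\delta$:*

1. *$|h_*-h_0|=O(p^{-1/2})$.*
2. *With $\epsilon=1/2$, a sweep uses $O(\log p)$ draws and $\sup_h\|P^n(h,\cdot)-\pi_y\|\le2^{-n}$.*

*The implied constants do not depend on $p$, on the number of observations, or otherwise on $X$.*

For $k=1$ the eigenvalue condition holds whenever the columns have unit length. The design need not be random, and the signal need not be weak.

For comparison, Lee and Deb (2026) show that a variational approximation to $h_*$ is $p^{1/2}$-consistent and efficient for random designs when $p$ is of smaller order than the two-thirds power of the sample size. They also show that it loses this rate when $p$ is of larger order. For nonparametric priors, Fan et al. (2023) prove consistency of the marginal likelihood maximizer when the sample size is at least proportional to $p$, and Fan et al. (2026) analyze moment estimators. Corollary 1 gives the parametric rate for the exact maximizer, including when $p$ is a multiple of the sample size.

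**Scope of the results.** Our bounds count fixed-$h$ draws. They do not say that one such draw is cheap, and in spike-and-slab regression that depends on the design. They say that, under C1–C3, not knowing a fixed number of hyperparameters multiplies the number of draws by only a logarithmic factor. The constants have been chosen for ease of proof, and we have not studied their tuning in practice.

## Appendix: Proofs

### A.1 Invariance

**Proof of Theorem 1.** The factors in (2.1) are independent with means $m(e^+)/m(e^-)$, which gives the first assertion. For the second, define
$$q_v(\boldsymbol\theta)=m(v)\prod_e\nu_{e^-,y}(\theta_e),$$
with the edges oriented away from $v$. Moving the root to $v'$ reverses exactly the edges on the path from $v$ to $v'$. Therefore
$$q_{v'}=q_v\,\frac{m(v')}{m(v)}\prod_{e\text{ on the path}}\frac{\nu_{e^+}(\theta_e)/m(e^+)}{\nu_{e^-}(\theta_e)/m(e^-)}=q_v\,W(v,v').$$
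It follows that $m(v)$ times the probability of moving from $v$ to $v'$ equals $\int q_vq_{v'}/\sum_{w\in V}q_w$. This is symmetric in $v$ and $v'$. ∎

For Remark 2, let $q_v$ be $m(v)$ times the joint law of all the vertex and edge variables when $\theta_v\sim\nu_{v,y}$. Suppose that $v$ and $v'$ are joined by an edge $e$. Under $q_v$ and $q_{v'}$, the variable $\theta_e$ has densities $\ell_y\nu_v$ and $\ell_y\nu_{v'}$. By reversibility of $\Phi_v$ and $\Phi_{v'}$, the other variables have the same conditional law given $\theta_e$ under both measures. Multiplying along a path gives $dq_{v'}/dq_v=W(v,v')$ for all $v$ and $v'$. So the choice of root is again a Gibbs step.

**Block updates.** Fix a ball $B(Rx,2R)$. Let $F$ be its intersection with $\mathcal H_0$, and let $Q_1,\dots,Q_s$ be the grid cubes that meet the ball. Give $(i,u_1,\dots,u_s)$, where $u_j\in Q_j$, the density proportional to $m(u_i)1_F(u_i)$.

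The cubes have equal volume, so $u_i$ has law $\pi_y(\cdot\mid F)$. Given $u_i$, the other points are independent and uniform. The tree is a function of $(u_1,\dots,u_s)$ alone, so by Theorem 1 the update of $i$ preserves the joint density. Hence the block update preserves $\pi_y(\cdot\mid F)$.

Balls of one color are disjoint, and states outside them do not move. Every block update therefore preserves $\pi_y$. The same argument applies to the pair $(h,\theta)$ in Remark 2.

### A.2 Three Lemmas

From here on we work in standard units, and we put $f=\log m$ and $\sigma(h)=\Delta(h)^{1/2}$. By C2 and Hölder's inequality, $f(h)+|h|^2/2$ is convex. Also by C2,
$$\nu_{h+z}(\theta)\,\nu_{h-z}(\theta)\ge e^{-|z|^2}\nu_h(\theta)^2\qquad\text{whenever }h\pm z\in\mathcal H. \tag{A.1}$$

**Lemma 1** *Let $h\in\mathcal H_0$ and $h+z\in\mathcal H$. Then*
$$f(h+z)-f(h)\ge-2\sigma(h)|z|/\gamma-|z|^2/2, \tag{A.2}$$
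$$f(h+z)-f(h)\le2\sigma(h)|z|/\gamma\qquad\text{if }|z|\le\gamma L. \tag{A.3}$$
*In particular, $\sigma(h+z)\le\sigma(h)+|z|/\gamma$, and $\Delta(u)\le|u-h_*|^2/2$ for all $u\in\mathcal H$.*

*Proof.* Write $\sigma=\sigma(h)$, and assume $z\ne0$. The function $\phi(z)=f(h+z)-f(h)+|z|^2/2$ is convex, vanishes at 0, and is at most $\sigma^2+|z|^2/2$. For $0<t\le\gamma L$, convexity gives
$$\phi(z)\ge-\frac{|z|}t\,\phi(-tz/|z|)\ge-|z|\Big(\frac{\sigma^2}t+\frac t2\Big).$$
If $\sigma=0$, let $t\downarrow0$ to obtain (A.2). Taking $h=h_*$ gives $\Delta(u)\le|u-h_*|^2/2$, so $\sigma\le L$ everywhere. If $\sigma>0$ we may therefore take $t=\gamma\sigma$, which gives (A.2). It follows that $\Delta(h+z)\le(\sigma+|z|/\gamma)^2$.

For (A.3), take $t=\max(|z|,\gamma\sigma)\le\gamma L$. Then
$$\phi(z)\le\frac{|z|}t\,\phi(tz/|z|)\le|z|\Big(\frac{\sigma^2}t+\frac t2\Big)\le\frac{2\sigma|z|}\gamma+\frac{|z|^2}2 .\qquad∎$$

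The next lemma is the central estimate. It bounds the loss in (2.1) without any overlap between neighboring posteriors.

**Lemma 2** *Consider the tree of Section 2.2 with parameters $\rho$ and $M\ge1/\gamma$. If $v,v'\in V$ satisfy $\Delta(v),\Delta(v')\le\rho^2$, then for every $t>0$,*
$$\Pr\Big\{\log W(v,v')<\Delta(v)-\Delta(v')-\frac{28\rho^2}{\gamma^2M}-t\Big\}\le e^{-t}.$$

*Proof.* Consider one segment on the path from $v$ to $v'$. Let its vertices, in the order traversed, be $u_i=u_0+iz$ for $i=0,\dots,n$. Its edges carry independent variables $\theta_i\sim\nu_{u_i,y}$, $i=0,\dots,n-1$. Since $|z|\le L/n\le\gamma L$, the point $u_{-1}=u_0-z$ lies in $\mathcal H$. The variable
$$U=\prod_{i=0}^{n-1}\frac{\nu_{u_{i-1},y}(\theta_i)}{\nu_{u_i,y}(\theta_i)}$$
has mean 1. By (A.1), the contribution of the segment to $W(v,v')$ satisfies
$$\prod_{i=0}^{n-1}\frac{\nu_{u_{i+1}}(\theta_i)}{\nu_{u_i}(\theta_i)}\ge e^{-n|z|^2}\prod_{i=0}^{n-1}\frac{\nu_{u_i}(\theta_i)}{\nu_{u_{i-1}}(\theta_i)}=e^{-n|z|^2}\,\frac{m(u_{n-1})}{m(u_{-1})}\,\frac1U .$$
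Apply (A.2) at $u_n$ and (A.3) at $u_0$. The logarithm of the contribution is then at least
$$f(u_n)-f(u_0)-\big[2\{\sigma(u_0)+\sigma(u_n)\}|z|/\gamma+2n|z|^2\big]-\log U. \tag{A.4}$$

On the way from any candidate to the point of $V_J$, the levels of the segments strictly increase, and a segment of level $j$ has length at most $2^j\rho$. So the path from $v$ to $v'$ has at most two segments of level $j$, and their endpoints lie within $2^{j+1}\rho$ of $v$ or of $v'$. By Lemma 1, $\sigma\le3\cdot2^j\rho/\gamma$ at these endpoints.

Since $|z|\le2^j\rho/n_j$, the bracket in (A.4) is at most $14\cdot4^j\rho^2/(\gamma^2n_j)$. The brackets therefore sum to at most $28\rho^2/(\gamma^2M)$. The variables $U$ of different segments are independent, so their product has mean 1. Markov's inequality completes the proof. ∎

We take $M_0\ge\gamma^{-2}$, so that every stage has $a\ge1/8$. Put $G=8^k(2\pi K)^{k/2}e^{b/2}$. By (1.1),
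$$\int_{\{h\in\mathcal H_0:\,\Delta(h)>t\}}e^{-\Delta(h)}dh\le e^{-t/2}\int_{\mathcal H_0}e^{-\Delta(h)/2}dh\le8^{-k}Ge^{-t/2}. \tag{A.5}$$

**Lemma 3** *Apply any fixed sequence of $n$ block updates from the sweep, starting at $h\in\mathcal H_0$. For $t\ge\Delta(h)$, the probability that some visited state has $\Delta>t$ is at most $n^2Ge^{\Delta(h)-t/2}$.*

*Proof.* Let $\mu$ be the measure on $\mathcal H_0$ with density $8^km(\cdot)/m(h)$. It is a multiple of $\pi_y$, so it is invariant for every block update $P_i$.

From $h$, a candidate $v$ is selected with probability at most $W(h,v)$, because $W(h,h)=1$. Given $V$, this weight has mean $m(v)/m(h)$. Each generated point has density $a^{-k}\le8^k$ in its cube. Hence $P_i(h,\cdot)\le\delta_h+\mu$.

By induction, $\delta_hP_1\cdots P_i\le\delta_h+i\mu$. Now sum over $i\le n$ and use (A.5). ∎

### A.3 Proof of Theorem 2

Invariance was proved in Section A.1. A ball of radius $t$ has volume at most $(2\pi e/k)^{k/2}t^k$, so in every block update
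$$|V|\le(2\pi e)^{k/2}\{1+2R/(ak^{1/2})\}^k. \tag{A.6}$$
In the descent this is at most $(CK)^{k/2}$. In Steps 1 and 2 below, the constants $C$ do not depend on $M_0$.

In each stage, fix a center $x$ with $|Rx-h_*|\le R$, and call the block update of its color the *central update*. Since $b\le\rho^2$, condition (1.1) gives
$$\{h\in\mathcal H_0:\Delta(h)\le\rho^2\}\subset B(h_*,R)\subset B(Rx,2R). \tag{A.7}$$

*Step 1: the descent.* Suppose that a stage of the descent starts with $\Delta\le\rho^2/4$. We show that it ends with $\Delta\le\rho^2/16$, except with probability at most $e^{C\Lambda-\rho^2/512}$.

By Lemma 3, the state $h$ just before the central update has $\Delta(h)\le\rho^2$, except with probability at most $81^kGe^{-\rho^2/4}$. Assume that this holds. By (A.7), the update uses the ball $B(Rx,2R)$.

The grid cube containing $h_*$ has diameter $\gamma\rho/4$. This is at most $\rho/16$, and it is at most $\gamma L$ because $\rho\le4L$. The cube therefore lies in $B(Rx,2R)\cap\mathcal H_0$ and contains a candidate $v_*$, possibly $h$ itself. By Lemma 1, $\Delta(v_*)\le\rho^2/512$.

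Take $M_0\ge28\cdot512/\gamma^2$, and condition on $V$. By Lemma 2, except with probability at most $e^{-\rho^2/512}$,
$$W(h,v_*)\ge\exp\{\Delta(h)-3\rho^2/512\}.$$
By Theorem 1, the candidates with $\Delta>\rho^2/64$ have expected total weight at most $|V|\exp\{\Delta(h)-8\rho^2/512\}$. So one of them is selected with probability at most
$$e^{-\rho^2/512}+|V|e^{-5\rho^2/512}.$$
If none is selected, Lemma 3 shows that the stage ends with $\Delta\le\rho^2/16$, except with probability at most $81^kGe^{-\rho^2/64}$. Adding these bounds proves the claim.

Every initial state satisfies $\Delta\le L^2/2\le(2^{i_0}\rho_0)^2/4$. By induction, the descent ends with $\Delta\le\rho_0^2/4$, except with probability at most
$$\sum_{i\ge1}\exp\{C\Lambda-4^iM_0\Lambda/512\}.$$
This is at most $\epsilon/8$ when $M_0$ is large enough.

*Step 2: the final stages.* Let $\mathcal G=\{h\in\mathcal H_0:\Delta(h)\le\rho_0^2\}$ and $Z=\int_{\mathcal H_0}e^{-\Delta}$, so that $\pi_y$ has density $e^{-\Delta}/Z$. The set $\mathcal H_0$ contains $h_*+[-1,1]^k$, so Lemma 1 gives
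$$Z\ge\Big(\int_{-1}^1e^{-t^2/2}dt\Big)^k\ge1 .$$
Thus each grid cube of side $1/8$ has posterior probability at most $1/8$. By (A.5), $\pi_y(\mathcal G)\ge3/4$ for large $M_0$.

Consider the central update from $h\in\mathcal G$, and let $Q(h)$ be the cube containing $h$. For $v\in\mathcal G\setminus Q(h)$, condition on the point generated in $Q(v)$ being $v$. By (A.7), $v$ is a candidate. Lemma 2 with $t=2$ shows that, with conditional probability at least $3/4$,
$$W(h,v)\ge e^{\Delta(h)-\Delta(v)-3}.$$
By Theorem 1, the conditional mean of $\sum_{w\in V}W(h,w)$ is at most
$$e^{\Delta(h)}(2+8^kZ)\le2\cdot8^kZe^{\Delta(h)}.$$
Here the term 2 accounts for $h$ and $v$, and the term $8^kZ$ for the other generated points. With conditional probability at least $3/4$, the sum is at most four times this bound.

Both events occur with conditional probability at least $1/2$. Hence $v$ is selected with conditional probability at least $e^{-3}e^{-\Delta(v)}/(16\cdot8^kZ)$. The generated point has density $8^k$, so the transition measure of the central update from $h$ dominates $(e^{-3}/16)\,\pi_y$ on $\mathcal G\setminus Q(h)$.

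The transition measures from any two points of $\mathcal G$ therefore have common mass at least
$$\frac{e^{-3}}{16}\Big(\frac34-\frac28\Big)>\frac1{700}.$$
Also, by Lemma 3, a chain that enters the final stages with $\Delta\le\rho_0^2/4$ leaves $\mathcal G$ during them with probability at most $(9^kr)^2Ge^{-\rho_0^2/4}$. This is at most $\epsilon/8$ for large $M_0$. We now fix $M_0$.

Run two sweeps from arbitrary starting points, and couple each pair of block updates maximally. The probability that they have not met by the end is at most
$$2(\epsilon/8+\epsilon/8)+(1-1/700)^r\le\epsilon .$$
Dobrushin's coefficient is submultiplicative, so Part 1 follows.

*Step 3: the cost.* The set $V$ lies in a ball of radius $2R\le2^{J-1}\rho$. For $2\le j\le J$, a comparison of volumes gives $|V_{j-1}|\le3^k2^{(J-j)k}$. Together with (A.6), this shows that
$$|V_{j-1}|\le\alpha\,2^{(J-j)k},\qquad1\le j\le J,$$
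where $\alpha=C^k$ in the descent and $\alpha=C^k(\Lambda/k)^{k/2}$ in the final stages. The number of edges in a tree is therefore at most
$$\sum_{j=1}^J\alpha\,2^{(J-j)k}\cdot2MS\,2^{j(1+k/2)}=2\alpha MS^22^{Jk}.$$
Now $2^J\le12K^{1/2}$. Moreover, $S\le C2^{J/2}$ if $k=1$, $S=J$ if $k=2$, and $S\le C$ if $k\ge3$. So a block update uses at most $C^k\alpha M\Psi_k(K)$ draws.

Each stage has $9^k$ block updates. The descent has at most $C\log D$ stages, with $M=M_0$. There are at most $C\Lambda$ final stages, with $M\le C\Lambda$. Summing, and absorbing a factor $k^2$ into $C^k$, gives (2.2). ∎

### A.4 Proof of Theorem 3

*Bounds on $\psi_h$.* By (A.1), $\nu_{h+z}+\nu_{h-z}\ge2e^{-|z|^2/2}\nu_h$. If $h$ is within distance $1/4$ of $\mathcal H_1$, the cube $Q_h=h+[-3/4,3/4]^k$ lies in $\mathcal H_0$. Since $\int_{-3/4}^{3/4}e^{-t^2/2}dt>1$, integration over $z$ gives
$$\psi_h(\theta)\le\int_{Q_h}\psi_u(\theta)\,du\le1. \tag{A.8}$$
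For $h\in\mathcal H_1$, the function $z\mapsto\psi_{h+z}(\theta)e^{|z|^2/2}$ is convex and lies in $[0,e^{1/32}]$ on $|z|\le1/4$. Hence $\psi_{h+z}-\psi_h\le5|z|$ there. Together with (A.8), this shows that $h\mapsto\psi_h(\theta)$ is 5-Lipschitz on $\mathcal H_1$.

*Concentration.* The chain $(h_i,\theta_i)$ has Dobrushin coefficient at most $1/2$. For $|\varphi|\le1$, Poisson's equation therefore has a solution bounded by 4. The resulting martingale decomposition and Azuma's inequality give, from any start,
$$\Pr\Big\{\Big|\frac1n\sum_{i=1}^n\varphi(\theta_i)-E\varphi\Big|>t\Big\}\le2e^{-nt^2/512}\qquad\text{if }nt\ge16. \tag{A.9}$$
Here $E$ is the stationary expectation. Note that $E\psi_h=\pi_y(h)$ and $E(g\psi_h)=\pi_y(h)I(h)$.

*Uniformity in $h$.* With $s=k/(b+k)$, condition (1.1) gives
$$1/\pi_y(h_*)=Z\le\int_{\mathcal H_0}e^{-s\Delta}\le e^{sb}(\pi K/s)^{k/2}\le(24K_1)^{k/2}.$$
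Put $\zeta=\eta(24K_1)^{-k/2}$, so that $\zeta\le\eta\,\pi_y(h_*)$. Define
$$\varrho^2=2K\{b+(k/2)\log(2\pi K)+\log(4/\zeta)\},\qquad T=\{u\in\mathcal H_0:|u-h_*|>\varrho\},$$
and let $\varphi_T(\theta)=\int_T\psi_u(\theta)\,du$. By (1.1) and $Z\ge1$, we have $E\varphi_T=\pi_y(T)\le\zeta/4$. By (A.8), $\psi_h\le\varphi_T$ for every $h\in\mathcal H_1$ with $|h-h_*|>\varrho+k^{1/2}$.

The rest of $\mathcal H_1$ has a $(\zeta/20)$-net with at most $\{1+40(\varrho+k^{1/2})/\zeta\}^k\le\zeta^{-Ck}$ points. Apply (A.9) with $t=\zeta/4$ to $\varphi_T$, and to $\psi_h$ and $g\psi_h$ at each point of the net. For the stated $n$, all these deviations are at most $\zeta/4$ with probability at least $1-\delta$.

On this event, use domination by $\varphi_T$ for distant $h$ and the Lipschitz bound for the others. It follows that $\hat\pi_n$ and $\hat\pi_n\hat I_n$ are within $\zeta$ of $\pi_y$ and $\pi_yI$, uniformly on $\mathcal H_1$. The assertions about $\hat\pi_n$ and $\hat h$ follow at once. The assertion about $\hat I_n$ follows from $|\hat I_n|\le1$ and the identity
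$$\pi_y(\hat I_n-I)=(\hat\pi_n\hat I_n-\pi_yI)-\hat I_n(\hat\pi_n-\pi_y).\qquad∎$$

### A.5 Proof of Theorem 4

In standard units, $\nu_h=\mathcal N_k(h,I)$, $\mathcal H=B(0,L/2)$ and $\mathcal H_0=B(0,3L/8)$. Put $s=K/8\ge400$ and $\lambda=D^{1/2}/s$. Since $D\ge(kK)^4$, we have $\lambda\ge8kD^{1/4}\ge2k\log D$.

*A family of likelihoods.* A suitable multiple $\ell_0$ of $\exp\{-|\theta|^2/(2(s-1))\}$ has marginal likelihood $m_0(h)=e^{-|h|^2/(2s)}$. For $D^{1/4}\le|z|\le L/8$, add to $\ell_0$ a multiple of $e^{-|\theta-z|^2/2}$, chosen so that the sum $\ell_z$ has marginal likelihood
$$m_z=m_0+\chi_z,\qquad\chi_z(h)=\exp\{|z|^2/s-|h-z|^2/4\}.$$
Each $\ell_z$ is bounded, so it is proportional to the likelihood of a binary observation.

We check C3 for $\ell_z$. A maximizer satisfies $\chi_z(h_*)\ge e^{|z|^2/s}-1\ge e^{|z|^2/s}/2$. Hence $|h_*-z|\le2$, and so $B(h_*,L/4)\subset\mathcal H$. Moreover,
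$$\Delta(h)+\log2\ge\min\Big\{\frac{|z|^2}s+\frac{|h|^2}{2s},\ \frac{|h-z|^2}4\Big\}\ge\frac{|h-z|^2}{4s}.$$
Therefore $|h-h_*|^2\le8s\{\Delta(h)+\log2\}+8\le K\{1+\Delta(h)\}$, as required.

Let $U_z=B(z,5|z|/s^{1/2})$. This ball lies in $\mathcal H_0$, and its radius is between $k^{1/2}$ and $|z|/4$. For $h\notin U_z$, the inequality $|h|^2\le2|z|^2+2|h-z|^2$ gives
$$\chi_z(h)/m_0(h)\le\exp\{2|z|^2/s-|h-z|^2/8\}\le e^{-|z|^2/s}\le e^{-\lambda}. \tag{A.10}$$
Thus $m_z\le2m_0\le2$ outside $U_z$, and the integral of $m_z$ there is at most $2(2\pi s)^{k/2}$. On the other hand, both the maximum of $m_z$ and its integral over $U_z$ are at least $e^\lambda\ge D^{2k}$. So $U_z$ has posterior probability at least $11/12$ and contains every $h$ with $m_z(h)\ge m_z(h_*)/2$. Either guarantee in Part 1 therefore implies $\Pr_z(\hat h\in U_z)\ge2/3$.

By (A.10), draws at a point $h\notin U_z$ under $\ell_0$ and $\ell_z$ can be coupled to agree with probability at least $1-e^{-|z|^2/s}$. Let $E_z$ be the event that a requested point or the output lies in $U_z$. Coupling the two runs of the procedure gives
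$$\Pr\nolimits_z(\hat h\in U_z)\le\Pr\nolimits_0(E_z)+ne^{-|z|^2/s}. \tag{A.11}$$

*Part 1.* Consider the radii $r_i=4^iD^{1/4}$, $i\ge0$, that do not exceed $L/16$. There are at least $\max\{3,(\log D)/12\}$ of them. In each shell $r_i\le|z|\le2r_i$, choose a maximal set of points more than $20r_i/s^{1/2}$ apart. By a comparison of volumes, it has at least $(s/400)^{k/2}$ points. Let $\mathcal Z$ be the union of these sets.

The balls $U_z$, $z\in\mathcal Z$, are disjoint. Within a shell this follows from the separation. Across shells it holds because $U_z\subset\{3r_i/4\le|h|\le5r_i/2\}$. Consequently $|\mathcal Z|\le D^{k/2}\le e^\lambda$ and $\sum_z\Pr_0(E_z)\le n+1$.

Summing (A.11) over $\mathcal Z$ gives $2|\mathcal Z|/3\le2n+1$. Since $|\mathcal Z|\ge3$, we obtain $n\ge|\mathcal Z|/6$, which is the stated bound.

*Part 2.* Take $|z|=L/8$, and start the Gibbs sampler from the posterior $\pi_0$ of $h$ under $\ell_0$. Under $\ell_0$ the sampler is stationary, and it requests draws only at its current state. Since $|h|\ge3L/32$ on $U_z$,
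$$\Pr\nolimits_0(E_z)\le(n+1)\,\pi_0(U_z)\le(n+1)L^ke^{-9D/(2048s)}.$$
By (A.11), for large $D$ the probability that the sampler under $\ell_z$ is in $U_z$ remains below $2/3$ for $e^{cD/K}$ steps. ∎

### A.6 Proofs of Theorem 5 and Corollary 1

The proof of Theorem 5 is a testing argument in the manner of Le Cam (1973). Convexity takes the place of the usual entropy condition.

**Proof of Theorem 5.** In standard units, let $v$ range over $(h_0+\mathbb Z^k)\cap\mathcal H^+$. By (3.1),
$$E\sum_v\Big\{\frac{m(v)}{m(h_0)}\Big\}^{1/2}e^{|v-h_0|^2/(2K_0)}\le A\{1+(2\pi K_0)^{1/2}\}^k\le A(12.4K_0)^{k/2}.$$
By Markov's inequality, with probability at least $1-\delta$ every such $v$ satisfies
$$f(v)-f(h_0)\le2\log(A/\delta)+k\log(12.4K_0)-|v-h_0|^2/K_0 .$$

Any $h\in\mathcal H$ lies in a unit cube of the lattice, and this cube is contained in $\mathcal H^+$. Write $h$ as the mean of a random vertex with independent coordinates, each of variance at most $1/4$. Convexity of $f+|\cdot|^2/2$ gives $f(h)\le\max_vf(v)+k/8$, where the maximum is over the vertices. Each vertex satisfies $|v-h_0|^2\ge|h-h_0|^2/2-k$. Since $12.4e^{9/8}<40$,
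$$f(h)-f(h_0)\le b_0-|h-h_0|^2/(2K_0)\qquad\text{for all }h\in\mathcal H .$$

The set where $f\ge f(h_0)$ therefore lies within distance $(2K_0b_0)^{1/2}\le\gamma L$ of $h_0$. The function $f$ is continuous on this ball, so a maximizer $h_*$ exists there, and $B(h_*,2\gamma L)\subset\mathcal H$. Finally,
$$|h-h_*|^2\le2|h-h_0|^2+2|h_*-h_0|^2\le4K_0\{b_0+\Delta(h)\}+4K_0b_0 .\qquad∎$$

**Proof of Corollary 1.** Here constants may depend on $k$, $\tau$, $a_0$, $h_0$ and the hyperparameter set. Let $p_j$ be the size of group $j$, and let $T_j$ be its number of nonzero coefficients. With respect to $\{\delta_0+\mathcal N(0,\tau^2)\}^{\otimes p}$, the log prior density is
$$\sum_j\{h_jT_j-p_j\log(1+e^{h_j})\}.$$
Its Hessian is at least $-(p/4)I$ everywhere. After a fixed rescaling of $h$, C1 and C2 hold for large $p$, with $D$ proportional to $p$. We choose $\gamma$ so that $B(h_0,3\gamma)\subset\mathcal H$.

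Consider the statistics $Q_j=|X_j^\top Y|^2$. Their means are
$$E_hQ_j=\tau^2p\,(\Gamma w)_j+\|X_j\|_F^2 .$$
By the eigenvalue condition, for each $h\in\mathcal H^+$ there is a $j$ with $|E_hQ_j-E_{h_0}Q_j|\ge cp|h-h_0|$.

The Hanson-Wright inequality (Rudelson and Vershynin, 2013) states that if $\xi$ has independent centered components with bounded sub-Gaussian norms, then for every matrix $H$,
$$\Pr\{|\xi^\top H\xi-E\xi^\top H\xi|>t\}\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|_{\rm op})\},$$
where $c$ depends only on the bound. Each $Q_j$ is such a form in $\xi=(\beta,\varepsilon)$, with $\|H\|_{\rm op}\le C$ and rank at most $p$.

The set $\mathcal H^+$ is bounded. So the test that compares $Q_j$ with the midpoint of its two means has both error probabilities at most $2e^{-cp|h-h_0|^2}$. Hence (3.1) holds with $A$ and $K_0$ free of $p$. Theorems 5 and 2 now give the result. ∎
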